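\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mI}{\mat{I}}
\newcommand{\gsl}{g_{\mathrm{sl}}}
\newcommand{\gpix}{g_{\mathrm{pix}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Optimal Kaczmarz blocks for periodic deblurring:\\ row slices, pixels, and Fourier restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor Kaczmarz methods deblur an image by projecting onto row slices, which are lines of pixels. We determine how much can be gained by allowing any other blocks of pixels and any sampling distribution. The setting is unregularized deblurring of periodic $N\times N$ images, with $N$ large and an even kernel of fixed radius. Suppose the kernel is drawn from a density on kernels whose symbol changes sign, and blocks have at most $B\le N^{3/2-\varepsilon}$ pixels. Then, with probability as close to one as desired, the best convergence factor of randomized block Kaczmarz is $1-\Theta(B^{7/3}/N^6)$. It is attained by tilted rectangles with sides of order $B^{2/3}$ and $B^{1/3}$, and a Fourier restriction estimate shows that nothing does better. At $B=N$, row slices lose a factor of order $N^{4/3}$. For an averaging filter of odd width coprime to $N$ the outcome is different: single row slices are optimal up to a constant among blocks of $N$ pixels, while uniformly sampled pixels lose a factor of order $N^2$. These limits also apply to interlaced methods for twice-blurred images.
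\end{abstract}
\maketitle

\section{Introduction}

Image deblurring is a standard source of large structured linear systems, and one of the main applications of Kaczmarz methods under the t-product. Castillo et al.~\cite{source} model a twice-blurred image by a factorized system
\begin{equation}\label{eq:system}
\tens U\tens V\tens X=\tens Y .
\end{equation}
Their method FacTBRK interlaces block Kaczmarz steps for $\tens U\tens Z=\tens Y$ and $\tens V\tens X=\tens Z$, and their method FacTBREK adds a column step for the outer system. The convergence guarantee for FacTBRK allows any family of blocks and any sampling distribution. It is expressed through the smallest eigenvalue of the expected block projector of each factor.

How large can this eigenvalue be made? In synthetic experiments, the authors of~\cite{source} compare row slices with equally large blocks of scalar equations from the matricized system. They find FacTBRK slightly faster with the latter, and suggest that the wider choice of blocks is the reason. In deblurring, a row slice is a line of pixels and a matricized block is an arbitrary set of pixels. We ask which sets of pixels are best, and how far lines are from the optimum. The answer depends on the curvature of the set of frequencies that the blur annihilates.

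\subsection{Notation and Definitions}
An image is a function on $\Z_N^2$, and all $\ell^p$ norms use counting measure. The frequency grid is $\Omega_N=\frac{2\pi}{N}\Z_N^2$, and $\hat v(\omega)=\sum_x v(x)e^{-i\omega\cdot x}$. For a $2\pi$-periodic function $m$, the operator $m(D)$ multiplies $\hat v$ by $m$. The unit plane waves are $e_\omega(x)=N^{-1}e^{i\omega\cdot x}$.

Fix $R\ge1$. A \emph{kernel} is a real even function on $\{-R,\dots,R\}^2$. We identify it with its symbol
\[
h(\omega)=\sum_k a_k\cos(k\cdot\omega),
\]
where the sum contains one index from each pair $\pm k$. The blurring matrix $\mH=h(D)$ is real and symmetric. Whenever we discuss its blocks, it will be invertible. Subscripts on $h$ denote partial derivatives, and we put
\[
K=h_{11}h_2^2-2h_{12}h_1h_2+h_{22}h_1^2 .
\]
This is a trigonometric polynomial, and $|K|/|\nabla h|^3$ is the curvature of the level curves of $h$.

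The matrix $\mH$ is the block-circulant matricization of an $N\times N\times N$ blurring tensor~\cite[Section 3.2]{source}. We take $x_2$ as the tube coordinate, so the $i$th \emph{row slice} consists of the equations indexed by $\{i\}\times\Z_N$. All frames of a video undergo the same iteration, so we treat one frame.

A \emph{block} is a set $S\subset\Z_N^2$. Let $\mP_S$ be the orthogonal projector onto the span of the rows of $\mH$ indexed by $S$. Block Kaczmarz for $\mH u=y$ starts from $u^{(0)}=0$ and iterates
\begin{equation}\label{eq:bk}
u^{(t)}=u^{(t-1)}+\mP_{S_t}\big(\mH^{-1}y-u^{(t-1)}\big).
\end{equation}
This step uses only the equations in $S_t$.

\begin{definition}
The \emph{gap} of a distribution $\mathcal D$ on blocks is $g(\mathcal D)=\lambda_{\min}(\E_{S\sim\mathcal D}\mP_S)$. We write
\begin{itemize}
\item $\gpix(B)$ for the gap of a uniformly random set of $B$ pixels;
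\item $\gsl(b)$ for the gap of a uniformly random set of $b$ row slices;
\item $\gsl^*(b)$ for the largest gap of a distribution on unions of at most $b$ row slices;
\item $g^*(B)$ for the largest gap of a distribution on sets of at most $B$ pixels.
\end{itemize}
\end{definition}
The convergence constant $\alpha$ of~\cite{source} equals $1-g(\mathcal D)$. The first two schemes are the matricized and tensor schemes compared there.

\subsection{Related Work}

\subsubsection{Block Methods}
Following the randomized Kaczmarz method of Strohmer and Vershynin~\cite{SV}, Needell and Tropp~\cite{NT} bounded the rate of block methods in terms of a row paving. Gower and Richt\'arik~\cite{GR} expressed the rate through the gap, and cast the best probabilities for a given list of blocks as a semidefinite program. Tu et al.~\cite{Tu} constructed matrices for which random blocks beat every fixed partition. They also showed that the gap determines the rate for a single system, up to a constant. Derezi\'nski and Yang~\cite{DY} obtained spectral guarantees for random blocks after the equations have been mixed. We are not aware of earlier work that determines the order of the best gap over \emph{all} block distributions for an ill-conditioned two-dimensional blur.

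\subsubsection{Tensor and Factorized Methods}
Ma and Molitor~\cite{MM} introduced tensor randomized Kaczmarz and related it to a block method. Interlacing for factorized matrices is due to Ma, Needell and Ramdas~\cite{MNR}. The methods of~\cite{source} combine these two ideas.

\subsubsection{Fourier Restriction}
Our main estimate belongs to the restriction theory of Tomas, Stein and Strichartz~\cite{Tomas,Str}. It is a discrete periodic version of the uniform Sobolev inequalities of Kenig, Ruiz and Sogge~\cite{KRS}. We borrow damping by powers of the curvature from Sogge and Stein~\cite{SS}, and the use of short-time dispersion on a compact domain from Burq, G\'erard and Tzvetkov~\cite{BGT}. Our optimal blocks are the supports of the classical Knapp examples. Iosevich and Mayeli~\cite{IM} used restriction estimates to prove uncertainty principles for sparse signals on $\Z_N^d$, which is close in spirit to our use of them. Our proof that random kernels are typical adapts Kaufman's Fourier argument for projections~\cite{Kau}.

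\subsection{Contributions}
The conditioning of $\mH$ depends on how close the grid comes to the zeros of $h$. The following definition records the usual behavior.

\begin{definition}\label{def:typical}
Let $\Lambda\ge1$. A kernel is \emph{$\Lambda$-typical at size $N$} if
\begin{enumerate}
\item[(T1)] $|a_k|\le\Lambda$ for all $k$;
\item[(T2)] $\sum_{\omega\in\Omega_N}h(\omega)^{-2}\le\Lambda N^4$;
\item[(T3)] some $\omega^*\in\Omega_N$ satisfies $|h(\omega^*)|\le\Lambda N^{-2}$, $|K(\omega^*)|\ge1/\Lambda$ and $|h_1(\omega^*)|\ge1/\Lambda$.
\end{enumerate}
\end{definition}

Our main result gives the order of all four gaps for such kernels. We write $X\asymp Y$ when $cY\le X\le CY$.

\begin{theorem}\label{thm:main}
Fix $R$, $\Lambda$ and $\varepsilon\in(0,\frac12)$. Let $N$ be sufficiently large, let $h$ be $\Lambda$-typical at size $N$, and let $1\le B\le N^{3/2-\varepsilon}$. The following hold with constants depending only on $R,\Lambda,\varepsilon$.
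\begin{enumerate}
\item We have $g^*(B)\asymp B^{7/3}/N^6$. This order is attained by a distribution on rectangles with sides of order $B^{2/3}$ and $B^{1/3}$.
\item We have $\gpix(B)\asymp B/N^6$. If $B=bN$, then $\gsl(b)\asymp B/N^6$ and $\gsl^*(b)\asymp b^2B/N^6$.
\item There is a real image on which \eqref{eq:bk} needs at least $cN^6/B^{7/3}$ steps to halve the error, for every sequence of blocks of at most $B$ pixels. This includes greedy and other adaptive rules.
\end{enumerate}
\end{theorem}

At $B=N$, therefore, the reciprocal of the gap falls from order $N^5$ for row slices to order $N^{11/3}$ for rectangles, and it can fall no further. The next result justifies the word ``typical''.

\begin{theorem}\label{thm:generic}
Let $(a_k)$ have an absolutely continuous distribution under which $h$ almost surely takes both signs. For every $\eta>0$ there is $\Lambda$ such that, for each sufficiently large $N$, the kernel is $\Lambda$-typical at size $N$ with probability at least $1-\eta$.
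\end{theorem}

Almost every symbol that does not change sign has no zero. For a fixed symbol with no zero, the choice of blocks matters little: all four gaps have order $B/N^2$, by Lemma~\ref{lem:gain} and the trace bound $g\le B/N^2$.

The experiment in~\cite{source} uses the $5\times5$ averaging filter as its inner factor, with $N=128$. The zeros of this symbol lie on straight lines, and the answer changes.

\begin{theorem}\label{thm:box}
Let $h$ be the $w\times w$ averaging filter, with $w=2R+1$, and let $N$ be sufficiently large and coprime to $w$. With constants depending only on $w$, we have $g^*(B)\le CB^3/N^6$ for all $B$. If $B=bN\le cN^2$, then
\[
g^*(B)\asymp\gsl^*(b)\asymp B^3/N^6,\qquad \gsl(b)\asymp B/N^4,\qquad \gpix(B)\asymp B/N^6 .
\]
The optimal order is attained by $b$ consecutive row slices at a uniformly random position.
\end{theorem}

\begin{table}[h]
\caption{Order of the gap in units of $B/N^6$, for $B=bN$ in the ranges of Theorems~\ref{thm:main} and~\ref{thm:box}.}
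\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
 & uniform pixels & uniform slices & best slices & best blocks\\\hline
typical kernel & $1$ & $1$ & $b^2$ & $B^{4/3}$\\\hline
averaging filter & $1$ & $N^2$ & $B^2$ & $B^2$\\\hline
\end{tabular}
\end{table}

Finally, we show that interlacing cannot overcome a small gap in either factor. Let $\mat U,\mat V$ be the matricized factors in~\eqref{eq:system}, and suppose that they are invertible. Then FacTBRK reads
\begin{equation}\label{eq:fac}
\begin{aligned}
z^{(t)}&=z^{(t-1)}+\mP^{U}_t\big(\mat U^{-1}y^{(t)}-z^{(t-1)}\big),\\
u^{(t)}&=u^{(t-1)}+\mP^{V}_t\big(\mat V^{-1}z^{(t)}-u^{(t-1)}\big),
\end{aligned}
\end{equation}
with $y^{(t)}=y$ and $z^{(0)}=u^{(0)}=0$. FacTBREK instead takes $y^{(0)}=0$ and $y^{(t)}=y^{(t-1)}+\mP^{\mathrm{col}}_t(y-y^{(t-1)})$, where $\mP_t^{\mathrm{col}}$ projects onto a sampled column block of $\mat U$. All projectors are drawn independently from fixed distributions.

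\begin{theorem}\label{thm:fac}
Let $\mat U,\mat V$ be invertible, let $g$ be the smaller of the gaps of their row block distributions, and put
\[
\rho=\sup_y\ \limsup_{t\to\infty}\big(\E\|u^{(t)}-(\mat U\mat V)^{-1}y\|_2^2\big)^{1/t}.
\]
FacTBRK satisfies $(1-g)^2\le\rho\le1-g$, and FacTBREK satisfies $\rho\ge(1-g)^2$.
\end{theorem}

\begin{remark}
If both blurs are typical and $B\le N^{3/2-\varepsilon}$, it follows that the best value of $1-\rho$ for FacTBRK, over all distributions on blocks of at most $B$ pixels, has order $B^{7/3}/N^6$. If $\mat V$ is as in Theorem~\ref{thm:box}, then $1-\rho\le CB^3/N^6$ for both methods and every invertible $\mat U$.
\end{remark}

\begin{remark}
The FacTBREK bound in~\cite[Theorem 1(2)]{source}, as stated in December 2024, would give $\rho\le\max\{\alpha_V,(\alpha_V\phi_{\max})^{1/2}\}$ in the notation there. This cannot hold in general. Take $\mat U=\mat V=\mI_2$ with tube length one, and sample single rows and columns of $\mat U$ uniformly. For $\mat V$, sample each single row with probability $1/32$ and both rows otherwise. That bound gives $\rho\le1/8$, while Theorem~\ref{thm:fac} gives $\rho\ge1/4$. We use only part (1) of that theorem.
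\end{remark}

\subsection{Organization of the paper}
Subsection~\ref{sub:fund} reduces the gap to an extremal problem for sparse images and constructs good blocks. Subsection~\ref{sub:restr} proves the restriction estimate, and Subsection~\ref{sub:main} proves Theorem~\ref{thm:main}. Subsection~\ref{sub:fac} treats the factorized methods. Section~\ref{sec:appl} treats random kernels and the averaging filter.

\section{Convergence Analysis}

Throughout this section the kernel satisfies (T1), $N$ is sufficiently large, and the constants $C,c>0$ depend only on $R,\Lambda,\varepsilon$. We put $\sigma=\min_{\Omega_N}|h|$. Condition (T2) implies $\sigma\ge\Lambda^{-1/2}N^{-2}$.

\subsection{Fundamental Lemmas}\label{sub:fund}
Define the \emph{gain} of a block at a frequency $\omega\in\Omega_N$ by
\[
G_S(\omega)=\sup\left\{\frac{|\hat v(\omega)|^2}{\|\mH v\|_2^2}\ :\ v\ne0,\ \supp v\subset S\right\},
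\]
where $v$ may be complex. The first lemma expresses the gap through the gain.

\begin{lemma}\label{lem:gain}
We have $\|\mP_Se_\omega\|_2^2=N^{-2}h(\omega)^2G_S(\omega)$, and
\[
g(\mathcal D)\le\min_{\omega\in\Omega_N}N^{-2}h(\omega)^2\,\E G_S(\omega),
\]
with equality if $\mathcal D$ is translation invariant. If every pixel lies in $S$ with probability $q$, then $g(\mathcal D)\ge q\sigma^2/\|\mH\|^2$.
\end{lemma}
\begin{proof}
The range of $\mP_S$ is $\{\mH v:\supp v\subset S\}$, and $\langle\mH v,e_\omega\rangle=N^{-1}h(\omega)\hat v(\omega)$. This proves the identity. Testing $\E\mP_S$ on $e_\omega$ gives the inequality. Under translation invariance the plane waves are an eigenbasis of $\E\mP_S$, which gives equality. Finally, if $\mH_S$ denotes the rows indexed by $S$, then
\[
\mP_S=\mH_S^T(\mH_S\mH_S^T)^{-1}\mH_S\succeq\|\mH\|^{-2}\mH_S^T\mH_S ,
\]
and $\E\,\mH_S^T\mH_S=q\mH^2$.
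\end{proof}

The second lemma shows that the gain of a uniformly sampled block grows only linearly with its size, because the block falls apart into small pieces.

\begin{lemma}\label{lem:uniform}
Fix $\omega$, and let $B\le cN^2$ and $b\le cN$ for a sufficiently small $c$.
\begin{enumerate}
\item If $G_T(\omega)\le M|T|^3$ whenever $|T|\le B$, then a uniform set $S$ of $B$ pixels has $\E G_S(\omega)\le CMB$.
\item If $G_T(\omega)\le Mj^3$ for every union $T$ of $j\le b$ row slices, then a uniform set $S$ of $b$ row slices has $\E G_S(\omega)\le CMb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Join two pixels if their $\ell^\infty$ distance is at most $2R$. This graph has degree $\Delta\le C$. Rows indexed by different components of $S$ have disjoint supports. Hence $\mP_S$, and therefore $G_S(\omega)$, is additive over the components.

A given vertex lies in at most $\Delta^{2s}$ connected sets of size $s$, since each such set is traced out by a walk around a spanning tree. Each of them is contained in $S$ with probability at most $q^s$, where $q=B/N^2$. If $\Delta^2q\le\frac12$, then
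\[
\E G_S(\omega)\le MN^2\sum_{s\ge1}s^3(\Delta^2q)^s\le CMB .
\]
For (2), use the same argument on the slice indices $\Z_N$, with $q=b/N$.
\end{proof}

The third lemma supplies blocks with large gain.

\begin{lemma}\label{lem:packets}
\leavevmode
\begin{enumerate}
\item For $1\le B\le N^{3/2-\varepsilon}$ and $\omega\in\Omega_N$, there is a rectangular block $S_\omega$ of at most $B$ pixels, with sides of order $B^{2/3}$ and $B^{1/3}$, such that $G_{S_\omega}(\omega)\ge cB/(h(\omega)^2+B^{-4/3})$.
\item For $1\le b<N$, a uniformly translated block of $b$ consecutive row slices has gap at least $c\,(b/N)\min\{1,b^2\sigma^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A single pixel has gain at least $c$, which suffices for $B<512$. Otherwise put $W=B^{1/3}/2\ge4$. Choose orthonormal vectors $n,n^\perp$ with $\nabla h(\omega)\cdot n^\perp=0$, and let
\[
S_\omega=\{x\in\Z^2:\ |x\cdot n|<W^2,\ |x\cdot n^\perp|<W\}.
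\]
This set has at most $8W^3=B$ points. Its $R$-neighborhood has at most $CB$ points and embeds in $\Z_N^2$. Fix a smooth $\psi\ge0$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Put
\[
\varphi(x)=\psi(x\cdot n/W^2)\,\psi(x\cdot n^\perp/W),\qquad v(x)=e^{i\omega\cdot x}\varphi(x).
\]
Then $\hat v(\omega)=\sum_x\varphi(x)\ge cB$. Taylor expansion of $\varphi$ gives
\[
\mH v(x)=e^{i\omega\cdot x}\big(h(\omega)\varphi(x)-i\nabla h(\omega)\cdot\nabla\varphi(x)+O(W^{-2})\big).
\]
The middle term differentiates $\varphi$ only along $n$, so it is also $O(W^{-2})$. Thus $\|\mH v\|_2^2\le CB(h(\omega)^2+W^{-4})$, as required.

(2) Let $\varphi(x)=\sin(\pi x_1/(b+1))$ for $1\le x_1\le b$ and $\varphi(x)=0$ elsewhere, and let $v=e^{i\omega\cdot x}\varphi$. Then $\hat v(\omega)\ge cbN$. Moreover, $\mH v$ is supported on at most $(b+2R)N$ pixels and is bounded by $|h(\omega)|+C/b$. The gain is therefore at least $cbN/(h(\omega)^2+b^{-2})$ at every $\omega$. The gain is unchanged by translating the block, so Lemma~\ref{lem:gain} completes the proof.
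\end{proof}

\subsection{A restriction estimate for arbitrary blocks}\label{sub:restr}
We now show that no set of pixels does better than the rectangles. We use two classical inequalities.

\begin{fact}[van der Corput {\cite[Theorem 2.2]{GK}}]\label{fact:vdc}
If $\phi$ is real and $C^2$, with $0<\lambda\le|\phi''|\le\beta\lambda$ on an interval $J$ of length $\ell\ge1$, then $|\sum_{n\in J\cap\Z}e^{2\pi i\phi(n)}|\le C(\beta\ell\lambda^{1/2}+\lambda^{-1/2})$, with $C$ absolute.
\end{fact}

\begin{fact}[Discrete fractional integration \cite{HLP}]\label{fact:hls}
Convolution with $(1+|t|)^{-1/3}$ is bounded from $\ell^{6/5}(\Z)$ to $\ell^6(\Z)$.
\end{fact}

The zero set of $h$ may have flat or singular points. We suppress them with a power of $K$. Since $K$ is a trigonometric polynomial, $K(D)$ enlarges supports by only a constant factor, which a smooth frequency cutoff would not do.

\begin{lemma}\label{lem:sobolev}
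There is an absolute positive integer $A$ such that every $v:\Z_N^2\to\mathbb C$ satisfies
\[
\|K(D)^Av\|_6\le C\big(\|\mH v\|_{6/5}+N^{-1/2}\|v\|_2\big).
\]
\end{lemma}
\begin{proof}
After scaling $h$ we may assume $|K|\le1$. Let $0<\kappa\le1$. In this proof, $X\lesssim Y$ means $X\le C\kappa^{-s}Y$ for an absolute exponent $s$. If $\|m\|_{C^4}\lesssim1$, then $m(D)$ has norm $\lesssim1$ on every $\ell^p$. Indeed, its convolution kernel is the periodization of the absolutely summable Fourier coefficients of $m$.

\emph{Step 1: localization.} Suppose $|K(\omega^\circ)|\ge\kappa/2$. Since $|K|\le C|\nabla h|^2$, we may exchange the coordinates if necessary and assume $|h_1(\omega^\circ)|\ge2c_0\kappa$. On a square $Q'$ of half-side $c_1\kappa\le1$ about $\omega^\circ$, we then have
\[
|h_1|\ge c_0\kappa,\qquad |K|\ge\kappa/4 .
\]
Let $L\ge1$ be a common Lipschitz constant for our symbols in the $\ell^\infty$ distance. Put $r=c_2\kappa^2$, with $c_2$ so small that $2r<c_1\kappa$ and $4Lr/(c_0\kappa)<c_1\kappa$. Let $\chi$ be smooth and supported in the square $Q$ of half-side $r$ about $\omega^\circ$, with $\|\chi\|_{C^4}\le C\kappa^{-8}$. We claim that
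\begin{equation}\label{eq:local}
\|\chi(D)v\|_6\lesssim\|\mH v\|_{6/5}+N^{-1/2}\|v\|_2 .
\end{equation}

If $|h(\omega^\circ)|>2Lr$, then $|h|\ge Lr$ on $Q$, so $\|\chi/h\|_{C^4}\lesssim1$. In this case $\|\chi(D)v\|_6\lesssim\|\mH v\|_6\le\|\mH v\|_{6/5}$.

Otherwise $|h(\omega_1^\circ,\omega_2)|\le4Lr$ whenever $|\omega_2-\omega_2^\circ|\le2r$. By monotonicity in $\omega_1$, for each such $\omega_2$ there is a unique zero $(\gamma(\omega_2),\omega_2)$ of $h$ in $Q'$. Implicit differentiation gives $\gamma''=-K/h_1^3$. Hence $1\lesssim|\gamma''|\lesssim1$, and the first four derivatives of $\gamma$ are $\lesssim1$. On $Q$ we have
\[
h(\omega)=(\omega_1-\gamma)\int_0^1h_1\big(\gamma+s(\omega_1-\gamma),\omega_2\big)\,ds ,
\]
and the integral has modulus at least $c_0\kappa$. It follows that $m=\chi\cdot(e^{i\omega_1}-e^{i\gamma(\omega_2)})/h$ extends smoothly across the zero curve, with $\|m\|_{C^4}\lesssim1$.

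Put $u=\chi(D)v$ and $F=m(D)\mH v$. Then $\|u\|_2\lesssim\|v\|_2$ and $\|F\|_{6/5}\lesssim\|\mH v\|_{6/5}$. Let $J=[\omega_2^\circ-r,\omega_2^\circ+r]$, and let $\mat E_t$ be the multiplier $1_Je^{it\gamma}$ on $\Z_N$. Both $u(t,\cdot)$ and $F(t,\cdot)$ have frequencies in $J$, and the definition of $m$ says that
\begin{equation}\label{eq:evolution}
u(t+1,\cdot)=\mat E_1u(t,\cdot)+F(t,\cdot).
\end{equation}

\emph{Step 2: dispersion.} The convolution kernel of $\mat E_t$ at $x$ is $N^{-1}\sum e^{2\pi i\phi(n)}$, summed over $2\pi n/N\in J$, where
\[
\phi(n)=\frac{t}{2\pi}\gamma\Big(\frac{2\pi n}{N}\Big)+\frac{nx}{N},\qquad \phi''=\frac{2\pi t}{N^2}\gamma'' .
\]
We apply Fact~\ref{fact:vdc}, or the trivial bound if the range of $n$ is shorter than one. For $1\le|t|\le N$, the kernel is $\lesssim N^{-1}(|t|^{1/2}+N|t|^{-1/2})\lesssim|t|^{-1/2}$. For $t=0$ it is at most one. Since $\|\mat E_t\|_{2\to2}\le1$, Riesz--Thorin interpolation gives
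\[
\|\mat E_t\|_{6/5\to6}\lesssim(1+|t|)^{-1/3}\qquad(|t|\le N).
\]
Let $s,t$ range over $\{0,\dots,N-1\}$. By Minkowski's inequality and Fact~\ref{fact:hls}, both maps
\[
F\mapsto\Big(\sum_s\mat E_{t-s}F(s,\cdot)\Big)_t,\qquad F\mapsto\Big(\sum_{s<t}\mat E_{t-1-s}F(s,\cdot)\Big)_t
\]
have norm $\lesssim1$ from $\ell^{6/5}$ to $\ell^6$. The first equals $TT^*$ for $Tf=(\mat E_tf)_t$, so $\|T\|_{2\to6}\lesssim1$.

Choose the origin of the first coordinate so that $\|u(0,\cdot)\|_2\le N^{-1/2}\|u\|_2$. Iterating~\eqref{eq:evolution} yields
\[
u(t,\cdot)=\mat E_tu(0,\cdot)+\sum_{s<t}\mat E_{t-1-s}F(s,\cdot)\qquad(0\le t<N),
\]
and~\eqref{eq:local} follows.

\emph{Step 3: summation.} Let the absolute integer $s_0$ be a valid exponent in~\eqref{eq:local}, and put $A=s_0+5$. Choose a smooth $\theta$ supported in $\{\frac12\le|s|\le2\}$ such that $\sum_\kappa\theta(s/\kappa)=1$ for $0<|s|\le1$, where $\kappa=1,\frac12,\frac14,\dots$. Then
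\[
K^A=\sum_\kappa\kappa^A\,(K/\kappa)^A\theta(K/\kappa).
\]
Take a smooth partition of unity at scale $r$ whose supports have diameter at most $r$. It splits $(K/\kappa)^A\theta(K/\kappa)$ into at most $C\kappa^{-4}$ functions $\chi$ of the type in Step 1, where $\omega^\circ$ is any point at which $\chi\ne0$. The lemma follows because $\sum_\kappa\kappa^{A-4-s_0}=2$.
\end{proof}

The term $N^{-1/2}\|v\|_2$ accounts for waves that wrap around the image. For sparse $v$ we remove it by iteration.

\begin{lemma}\label{lem:anyblock}
Assume \textup{(T1)} and \textup{(T2)}. If $|S|\le N^{3/2-\varepsilon}$ and $|K(\omega)|\ge1/\Lambda$, then $G_S(\omega)\le C|S|^{7/3}$.
\end{lemma}
\begin{proof}
Let $\supp v\subset S$, and put $B=|S|$ and $M=\lceil6/\varepsilon\rceil$. For $0\le j\le M$ let $v_j=K(D)^{Aj}v$. Both $v_j$ and $\mH v_j$ are supported on at most $CB$ pixels, and $\|\mH v_j\|_2\le C\|\mH v\|_2$. Lemma~\ref{lem:sobolev} and two applications of H\"older's inequality give
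\begin{align*}
\|v_{j+1}\|_2\le CB^{1/3}\|v_{j+1}\|_6
&\le CB^{1/3}\big(\|\mH v_j\|_{6/5}+N^{-1/2}\|v_j\|_2\big)\\
&\le CB^{2/3}\|\mH v\|_2+CN^{-\varepsilon/3}\|v_j\|_2 .
\end{align*}
After $M$ steps we obtain $\|v_M\|_2\le CB^{2/3}\|\mH v\|_2+CN^{-2}\|v\|_2$. By (T2), the last term is at most $C\|\mH v\|_2$. Therefore
\[
|K(\omega)|^{AM}|\hat v(\omega)|=|\hat v_M(\omega)|\le CB^{1/2}\|v_M\|_2\le CB^{7/6}\|\mH v\|_2 .\qedhere
\]
\end{proof}

\subsection{Optimal blocks for typical kernels}\label{sub:main}
For unions of row slices the extremal problem is one-dimensional.

\begin{lemma}\label{lem:slices}
If $h$ is $\Lambda$-typical and $S$ is a union of $b<N/(2R+1)$ row slices, then $G_S(\omega^*)\le CNb^3$.
\end{lemma}
\begin{proof}
Let $\supp v\subset S$, and put $v^\circ(x_1)=\sum_{x_2}v(x)e^{-i\omega_2^*x_2}$ and $q(\xi)=h(\xi,\omega_2^*)$. The function $v^\circ$ has at most $b$ nonzero entries. The function $f=q(D)v^\circ$ satisfies $\|f\|_2^2\le N\|\mH v\|_2^2$ and $\|v^\circ\|_2\le\|f\|_2/\sigma$. Polynomial division gives
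\[
q(\xi)-q(\omega_1^*)=(e^{i\xi}-e^{i\omega_1^*})\,p(\xi),
\]
where $p$ is a trigonometric polynomial of degree at most $R$ and $|p(\omega_1^*)|=|h_1(\omega^*)|\ge1/\Lambda$. Thus $u=p(D)v^\circ$ satisfies
\[
u(x_1+1)-e^{i\omega_1^*}u(x_1)=F(x_1),\qquad F=f-h(\omega^*)v^\circ .
\]
By (T2) and (T3), $\|F\|_2\le C\|f\|_2$. Both $u$ and $F$ have at most $(2R+1)b<N$ nonzero entries. Running the recursion from a zero of $u$ gives $\|u\|_\infty\le\|F\|_1\le Cb^{1/2}\|f\|_2$. Hence
\[
|p(\omega_1^*)\hat v(\omega^*)|=|\hat u(\omega_1^*)|\le Cb^{3/2}\|f\|_2\le Cb^{3/2}N^{1/2}\|\mH v\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) By (T3) and Lemmas~\ref{lem:gain} and~\ref{lem:anyblock}, every block of at most $B$ pixels satisfies
\begin{equation}\label{eq:slow}
\|\mP_Se_{\omega^*}\|_2^2\le CB^{7/3}/N^6 .
\end{equation}
This bounds $g^*(B)$ from above. For the reverse bound, put $p_\omega=1+B^{-4/3}h(\omega)^{-2}$ and $Z=\sum_{\omega}p_\omega$. Condition (T2) and $B\le N^{3/2}$ give $Z\le(1+\Lambda)B^{-4/3}N^4$. Sample $\omega$ with probability $p_\omega/Z$, and use a uniformly random translate of the rectangle $S_\omega$. By Lemmas~\ref{lem:gain} and~\ref{lem:packets}, the gap is at least
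\[
\min_{\omega}\ \frac{p_\omega}{Z}\cdot\frac{h(\omega)^2}{N^2}\cdot\frac{cB}{h(\omega)^2+B^{-4/3}}=\frac{cB}{N^2Z}\ge\frac{c'B^{7/3}}{N^6}.
\]

(2) Lemma~\ref{lem:gain} gives $g(\mathcal D)\le CN^{-6}\,\E G_S(\omega^*)$. By Lemmas~\ref{lem:uniform}, \ref{lem:anyblock} and~\ref{lem:slices}, this expectation is at most $CB$ for uniform pixels, at most $CNb$ for uniform slices, and at most $CNb^3$ for any distribution on unions of at most $b$ slices. Since $\sigma\ge cN^{-2}$, the last assertion of Lemma~\ref{lem:gain} matches the first two bounds, and Lemma~\ref{lem:packets}(2) matches the third.

(3) Let the true image $u^\ddagger$ be the real or imaginary part of $e_{\omega^*}$, chosen so that $\|u^\ddagger\|_2^2\ge\frac12$. Since $\mP_S$ is real, $\|\mP_Su^\ddagger\|_2\le\|\mP_Se_{\omega^*}\|_2$. The two terms in $u^{(t)}=(\mI-\mP_{S_t})u^{(t-1)}+\mP_{S_t}u^\ddagger$ are orthogonal. As in the noncommutative union bound~\cite{Sen}, it follows from~\eqref{eq:slow} that
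\[
\|u^{(t)}\|_2^2\le\sum_{s\le t}\|\mP_{S_s}u^\ddagger\|_2^2\le CtB^{7/3}/N^6 .
\]
Halving the error requires $\|u^{(t)}\|_2\ge\|u^\ddagger\|_2/2$, and so $t\ge cN^6/B^{7/3}$.
\end{proof}

\subsection{FacTBRK and FacTBREK}\label{sub:fac}
For a single system, the lower bound on the rate follows from the mean iterate~\cite[Proposition 3.3]{Tu}. For interlaced systems we must also exclude cancellation between the stages. A determinant does this.

\begin{proof}[Proof of Theorem~\ref{thm:fac}]
With tube length one, \cite[Theorem 1(1)]{source} bounds the expected squared error of FacTBRK by $C(1+t)(1-g)^t$, with $C$ independent of $t$. Hence $\rho\le1-g$.

For the lower bound we may assume $\rho<1$. In either method, the mean $x_j^{(t)}$ of the $j$th stage obeys
\[
x_j^{(t)}=(\mI-\mat M_j)x_j^{(t-1)}+\mat M_j\mat A_jx_{j-1}^{(t)},\qquad x_j^{(0)}=0,\qquad x_0^{(t)}=y .
\]
Here $\mat M_j$ is the expected projector of the stage, and $\mat A_j$ is $\mI$, $\mat U^{-1}$ or $\mat V^{-1}$ as in~\eqref{eq:fac}. Define
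\[
\mat T(\zeta)=\prod_j\big(\mI-\zeta(\mI-\mat M_j)\big)^{-1}\mat M_j\mat A_j ,
\]
with later stages on the left. For small $\zeta$ the recursion gives
\[
\sum_{t\ge1}\zeta^t\big((\mat U\mat V)^{-1}y-\E u^{(t)}\big)=\frac{\zeta}{1-\zeta}\big((\mat U\mat V)^{-1}-\mat T(\zeta)\big)y .
\]
By Jensen's inequality, the series converges in the disc $|\zeta|<\rho^{-1/2}$ for every $y$. Thus $\mat T$ extends analytically to this disc, and $\mat T(1)=(\mat U\mat V)^{-1}$. The identity
\[
\det\mat T(\zeta)\,\prod_j\det\big(\mI-\zeta(\mI-\mat M_j)\big)=\prod_j\det(\mat M_j\mat A_j)
\]
holds near zero, and hence throughout the disc. No factor on the left vanishes identically, so the constant on the right is nonzero. Consequently no factor vanishes anywhere in the disc. Every eigenvalue of every $\mI-\mat M_j$ is therefore at most $\rho^{1/2}$. In particular, $1-g\le\rho^{1/2}$.
\end{proof}

\section{Applications to Blurring Kernels}\label{sec:appl}

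\subsection{Random kernels}
The main difficulty is (T3). The grid has spacing of order $1/N$, yet we need a grid point within $O(N^{-2})$ of the zero curve.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Step 1: a nondegenerate zero.} The trigonometric polynomial $\Phi=Kh_1\sin\omega_1\sin\omega_2$ does not involve the constant coefficient $a_0$. It depends polynomially on the other coefficients, and it is not identically zero for $h=\cos\omega_1+\cos\omega_2$. Hence, for almost every choice of those coefficients, the set $\{\Phi\ne0\}$ is dense in the torus. This set is semialgebraic in the sines and cosines, so it has finitely many components. Its image under $h-a_0$ is thus a finite union of intervals that is dense in the range of $h-a_0$, and it omits only finitely many values of that range. By Fubini's theorem, almost every sign-changing symbol has a zero at which $\Phi\ne0$.

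Given such a symbol, choose a small closed rectangle $Q$ about this zero and a small cube $I$ about its coefficient vector, with two properties for all $a\in I$. First, $|\Phi|\ge c$ on $Q$. Second, $h$ has opposite signs on the two sides of $Q$ on which $\omega_1$ is constant. The second property can be arranged because $h_1\ne0$ at the zero. Constants may now depend on $I$ and $Q$. On $Q$, each of $|K|$, $|h_1|$, $|\sin\omega_1|$ and $|\sin\omega_2|$ is at least $c$.

\emph{Step 2: condition \textup{(T3)}.} Put
\[
n_\delta(a)=\frac{1}{2\delta N^2}\,\#\{\omega\in Q\cap\Omega_N:\ |h(\omega)|\le\delta\}.
\]
The symbol changes sign along each of at least $cN$ grid lines through $Q$. So for a suitable $\delta_1=C/N$ we have $n_{\delta_1}\ge c$ on $I$. We compare $n_{\delta_1}$ with $n_\delta$ for $\delta=\Lambda N^{-2}$, taking $N$ so large that $\delta\le\delta_1$. Plancherel's theorem in the variable $a_0$ gives
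\[
\int_\R|n_\delta-n_{\delta_1}|^2\,da_0=\frac1{2\pi}\int_\R|\sinc(\delta s)-\sinc(\delta_1s)|^2\,|T(s)|^2\,ds ,
\]
where $\sinc x=(\sin x)/x$ and $T(s)=N^{-2}\sum_{\omega\in Q\cap\Omega_N}e^{is(h(\omega)-a_0)}$.

Next integrate $|T(s)|^2$ over $(a_{(1,0)},a_{(0,1)})$. We use a nonnegative integrable weight that is at least one on the projection of $I$ and has compactly supported Fourier transform, such as a product of scaled Fej\'er kernels. When the square is expanded, a pair $\omega,\omega'$ contributes only if $|\cos\omega_i-\cos\omega_i'|\le C/|s|$ for $i=1,2$. On $Q$ this forces $|\omega-\omega'|\le C/|s|$. The weighted integral is therefore at most
\[
CN^{-2}(1+N/|s|)^2\le C(N^{-2}+s^{-2}).
\]
Also, $|\sinc(\delta s)-\sinc(\delta_1s)|\le C\min\{\delta_1|s|,1,(\delta|s|)^{-1}\}$. Integrating in $s$ and in the remaining coefficients, we find
\[
\int_I|n_\delta-n_{\delta_1}|^2\,da\le C\Big(\delta_1+\frac1{\delta N^2}\Big)\le C\Big(\frac1N+\frac1\Lambda\Big).
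\]
Hence $n_\delta>0$ on $I$, except on a set of measure at most $C(1/N+1/\Lambda)$. For large $\Lambda$, the inequality $n_\delta>0$ implies (T3).

\emph{Step 3: condition \textup{(T2)}.} Fix all coefficients but $a_0$, and put $\tau=\Lambda^{-1/2}$. The set of $a_0$ with $\min_{\Omega_N}|h|\le\tau N^{-2}$ has measure at most $2\tau$. The integral of $\sum_\omega h(\omega)^{-2}$ over its complement is at most $2N^4/\tau$. By Markov's inequality, (T2) fails on a set of $a_0$ of measure at most $4\Lambda^{-1/2}$.

\emph{Step 4: covering.} Condition (T1) holds on $I$ for large $\Lambda$. So the kernels in $I$ that are not $\Lambda$-typical have Lebesgue measure at most $C(1/N+\Lambda^{-1/2})$. By Step 1, finitely many such cubes carry probability at least $1-\eta/2$. By absolute continuity, their exceptional sets carry total probability at most $\eta/2$ once $\Lambda$, and then $N$, is large enough.
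\end{proof}

For example, Theorem~\ref{thm:generic} applies when the coefficients of the $5\times5$ averaging filter are perturbed uniformly within a small fixed cube. The perturbed kernels are positive, and rescaling them to have sum one does not change any projector.

\subsection{The averaging filter}
For the unperturbed filter, an entrywise bound on $\mH^{-1}$ takes the place of the restriction estimate.

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $\mat Z$ be the cyclic shift on $\Z_N$, let $\mat J$ be the all-ones matrix, and put $\mat\Sigma=\mI+\mat Z+\dots+\mat Z^{w-1}$. Then $\mH=\mat A\otimes\mat A$ with $\mat A=w^{-1}\mat Z^{-R}\mat\Sigma$. Choose $1\le j<N$ with $jw=1+mN$, so that $1\le m<w$. We have $\mat\Sigma\sum_{l=0}^{j-1}\mat Z^{lw}=\mI+m\mat J$ and $\mat\Sigma\mat J=w\mat J$. Hence
\[
\mat\Sigma^{-1}=\sum_{l=0}^{j-1}\mat Z^{lw}-\frac mw\mat J .
\]
The shifts in the sum are distinct, so the entries of $\mat\Sigma^{-1}$ lie in $[-1,1]$. Those of $\mH^{-1}$ thus have modulus at most $w^2$. If $\supp v\subset S$, then $\mH v$ is supported on at most $w^2|S|$ pixels, and
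\[
|\hat v(\omega)|\le|S|\,\|v\|_\infty\le w^2|S|\,\|\mH v\|_1\le w^3|S|^{3/2}\|\mH v\|_2 .
\]
So $G_S(\omega)\le w^6|S|^3$ for every $S$ and $\omega$.

The eigenvalues of $\mat A$ are $1$ and $\sin(\pi wl/N)/(w\sin(\pi l/N))$ for $1\le l<N$. All of them have modulus at least $c/N$. The one with $l=j$ has modulus at most $\pi/N$, because $j/N\in[1/w,\,1-1/(2w)]$. Thus $\sigma\asymp N^{-2}$.

At a frequency $\omega$ with $|h(\omega)|=\sigma$, Lemma~\ref{lem:gain} gives $g(\mathcal D)\le CN^{-6}\,\E G_S(\omega)$. This proves $g^*(B)\le CB^3/N^6$. Lemma~\ref{lem:uniform}, with $M=w^6$ and $M=w^6N^3$ respectively, gives $\gpix(B)\le CB/N^6$ and $\gsl(b)\le Cb/N^3=CB/N^4$.

Conversely, Lemma~\ref{lem:gain} gives $\gpix(B)\ge cB/N^6$. Since $\mat A$ is invertible, a union of row slices has the same projector for $\mat A\otimes\mat A$ as for $\mat A\otimes\mI$. The latter is a blurring matrix whose smallest singular value is at least $c/N$. Applied to it, Lemma~\ref{lem:gain} gives $\gsl(b)\ge cb/N^3$, and Lemma~\ref{lem:packets}(2) shows that $b$ consecutive slices have gap at least $cb^3/N^3=cB^3/N^6$.
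\end{proof}

\section{Conclusion}

We have determined, up to constants and in the stated ranges of block sizes, how far the choice of blocks can improve Kaczmarz deblurring for typical kernels and for the averaging filter. The wider choice of blocks in the matricized system is worth a polynomial factor for typical kernels, although uniform sampling does not realize it. For the averaging filter, it is worth at most a constant factor over consecutive row slices.

These results count iterations at a given number of equations per block. They do not account for the cost of the block solves, and they do not cover momentum, preconditioning or regularization. They are asymptotic in $N$, so they make no numerical prediction at $N=128$. The best rate for typical kernels with blocks of $N^{3/2-o(1)}$ or more pixels remains open.

\end{document}
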